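\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}

\title{Input-to-state stability and its failure for re-entrant\\
conservation laws with several nonlocal velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study input-to-state stability (ISS) under outflux feedback for a re-entrant
production line with several stations, where station $i$ moves its mass $W_i$ with
velocity $A_i/(B_i+W_i)$. For every route, each constant release rate below capacity
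keeps the mass bounded. This stability need not be robust. Suppose that the line has
three bottlenecks which the route orders cyclically, like nontransitive dice. For
suitable nearly equal capacities close to the target rate, intermittently lowering the
release rate by an arbitrarily small fraction of the spare capacity makes a large
initial backlog grow at least linearly in time. A small yield loss $\gamma>0$ gives ISS
on every route, with $L^2$ data and the state measured in $L^1$, for disturbances up to
a multiple of $\sqrt\gamma$ times the spare capacity. This order is sharp. For three
nondegenerate bottlenecks with comparable spare capacities, the smallest at most
$\gamma$, a fixed fraction of the spare capacity is tolerated uniformly as
$\gamma\to0$ if and only if their order is transitive. For the upwind scheme without
yield loss, the sharp worst-case fraction has order $\sqrt{\Delta x}$.
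\end{abstract}

\section{Introduction}

A wafer in a semiconductor plant undergoes hundreds of operations and returns to the
same machines many times. Armbruster et al.\ \cite{AMRKJ} describe such a plant by
\begin{equation}\label{eq:one}
\partial_t\rho+\lambda(W(t))\,\partial_x\rho=0,\qquad W(t)=\int_0^1\rho(t,x)\,dx,
\end{equation}
where $\rho$ is the density of products at stage $x\in[0,1]$. The influx $U$ is the
control and the outflux $Y$ is measured; see \cite{CKW} for well-posedness. With the
target flux normalized to one, the standard feedback law is
\begin{equation}\label{eq:fb}
U(t)-1=k\big(Y(t)+\lambda(W(t))\,d(t)-1\big),
\end{equation}
where $d$ is an error in the measured exit density. For $d=0$, Coron and Wang \cite{CW}
obtained local exponential stabilization. Chen, Liu and Wang \cite{CLW} obtained global
stabilization for $\lambda(W)=A/(B+W)$. G\"ottlich, Herty and Weldegiyorgis \cite{GHW}
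introduced the error $d$ and studied input-to-state stability (ISS) in $L^2$, both for
the equation and for its upwind discretization. Further ISS estimates for equations of
type \eqref{eq:one} can be found in \cite{KK,ZZ}.

These works treat the plant as a single station, so the order in which products revisit
the machines plays no role. We ask whether robustness to measurement error survives when
this order is kept. Divide $[0,1]$ into steps by $0=\xi_0<\dots<\xi_N=1$, and assign the
step $(\xi_{q-1},\xi_q)$ to a station $\sigma(q)\in\{1,\dots,m\}$. We call these data the
\emph{route}. Let $S_i\ne\emptyset$ be the union of the steps of station $i$. Each
station obeys the velocity law of \cite{CLW,GHW}:
\begin{equation}\label{eq:sys}
\begin{cases}
\partial_t\rho+\partial_xf=0,\qquad
f(t,x)=\lambda_i(W_i(t))\,\rho(t,x)\quad\text{for }x\in S_i,\\[2pt]
\displaystyle W_i(t)=\int_{S_i}p(x)\rho(t,x)\,dx,\qquad
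\lambda_i(W)=\frac{A_i}{B_i+W},\qquad p(x)=e^{-\gamma x},\\[8pt]
U(t)=kY(t)+(1-k)(1+w(t)),\qquad U=f(\cdot,0),\quad Y=f(\cdot,1),
\end{cases}
\end{equation}
with $A_i,B_i>0$. The basic case is $\gamma=0$. A positive $\gamma$ models yield loss:
$\rho$ counts released products, of which the fraction $p(x)$ survives to stage $x$. The
disturbance $w$ perturbs the release rate. The measurement error in \eqref{eq:fb}
corresponds to $w=\frac{k}{1-k}\lambda_e(W_e)d$, where $e=\sigma(N)$. Networks built
from equations like \eqref{eq:one} were considered in \cite{GKLW}.

Let $\eps$ be the smallest spare capacity of a station, defined in \eqref{eq:cap} below.
A constant disturbance above $\eps$ overloads the line, and one below $\eps$ does not.
One would expect the largest amplitude $\delta^*$ for which ISS holds to be comparable to
$\eps$. Our main result is that this is false, for a reason that can be read off the
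route. Say that station $i$ \emph{precedes} station $j$ if a random point of $S_i$ lies
before a random point of $S_j$ with probability greater than $1/2$. As with the dice of
Steinhaus and Trybu\l a \cite{ST}, this relation can be cyclic. For $0\le k<1$ and small
$\gamma\ge0$ we prove the following.
\begin{itemize}
\item On every route, constant disturbances in $(-1,\eps)$ leave the mass bounded.
Moreover $\delta^*\ge C^{-1}\sqrt\gamma\,\eps$ for $\eps\le1$ (Theorem~\ref{thm:all}).
\item Suppose that exactly three stations are close to capacity and that they are ordered
cyclically. Let their capacities have spread $b\eps$, where
$C(\sqrt\eps+\gamma)^{1/2}\le b\le b_0$. Then a disturbance $w\le0$ of size $O(b\eps)$
makes a large backlog grow without bound (Theorem~\ref{thm:cyc}). For $\gamma=0$ the
size can be $O(\eps^{5/4})$. For $\gamma>0$ this shows that the order
$\sqrt\gamma\,\eps$ is sharp.
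\item If the three stations have comparable spare capacities and are ordered
transitively, and a nondegeneracy condition holds, then $\delta^*\ge C^{-1}\eps$ for
$\eps\le\gamma$, uniformly in $\gamma$ (Theorem~\ref{thm:tra}).
\item For the upwind scheme with $\gamma=0$, the lower bound on $\delta^*$ and the
instability hold with $\Delta x$ in place of $\gamma$ (Theorem~\ref{thm:disc}).
\end{itemize}

The mechanism of the instability is as follows. On a cyclic route a backlog circulates
among the three bottlenecks. Each transfer multiplies it, to first order, by the ratio of
the spare capacities of the two stations involved. These ratios cancel over a full turn.
Releasing slightly less during the transfers that shrink the backlog moves their ratios
towards one, and the product then exceeds one.

Instability below capacity is well known in queueing theory, for priority rules \cite{LK}
and for first-in-first-out (FIFO) service \cite{B94}, and stability regions need not be
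monotone \cite{Du}. The closest results are those of Andrews \cite{A04,A09}, who
destabilized FIFO networks, even at low load, by varying the injections of several
sessions below their nominal rates. Our result needs high load, but it uses one route and
one scalar disturbance that is arbitrarily small compared with the spare capacity. On the
positive side, Nilsson and Coogan \cite{NC} proved ISS for finite-dimensional flow
networks with proportional sharing when the utilizations sum to less than one. That
condition excludes several bottlenecks.

Three ideas are borrowed. Our Lyapunov function is an analogue of the entropies that
Bramson introduced for fluid queueing networks \cite{B96a,B96b}. The reduction to three
workloads is a form of state space collapse \cite{B98}. Paths that spiral along the faces
of an octant go back to Bernard and El Kharroubi \cite{BE}.

Section~\ref{sec:cont} treats the conservation law and Section~\ref{sec:disc} the upwind
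scheme. Section~\ref{sec:ex} contains two explicit examples.

\section{Stability of a re-entrant line with nonlocal velocities and measurement
error}\label{sec:cont}

Throughout, $0\le k<1$, $\gamma\ge0$ and $e^{-\gamma}\ge(1+k)/2$. In particular
$1/2\le p\le1$. Put $\kappa=k/(1-k)$, $\mu=\kappa+1/2$ and
\begin{equation}\label{eq:cap}
\nu_i=\int_{S_i}p\,dx,\qquad c_i=\frac{A_i}{\nu_i},\qquad \beta_i=c_i-1,\qquad
\eps=\min_i\beta_i .
\end{equation}
The $p$-weighted mean of $f$ over $S_i$ is $F_i(W_i)$, where $F_i(W)=c_iW/(B_i+W)$. Thus
$c_i$ is the capacity of station $i$ and $\beta_i$ is its spare capacity. We assume
$\eps>0$. The equilibrium with $f\equiv1$ is given by $W_i^*=B_i/\beta_i$ and
$\rho^*=W_i^*/\nu_i$ on $S_i$.

\begin{definition}[Weak solution]
Let $\rho_0\ge0$ and $w\ge-1$ be bounded and measurable. A solution of \eqref{eq:sys} is
a nonnegative $\rho\in C^0([0,\infty);L^1(0,1))$ with $\rho(0)=\rho_0$, together with
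functions $U,Y$ satisfying the feedback law. We require that $\rho,U,Y$ be bounded on
bounded time intervals and that, for every Lipschitz function $\varphi$ on $[0,1]$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\int_0^1\varphi\rho\,dx=\varphi(0)U-\varphi(1)Y+\int_0^1\varphi'f\,dx
\end{equation}
in the sense of distributions.
\end{definition}

\begin{definition}[ISS and ISS margin]\label{def:iss}
The line is ISS with amplitude $\delta\in(0,1]$ if for every $R>0$ there are $C,a>0$ such
that
\begin{equation}\label{eq:iss}
\|\rho(t)-\rho^*\|_{L^1}\le Ce^{-at}\|\rho_0-\rho^*\|_{L^2}+C\|w\|_{L^\infty(0,t)},
\qquad t\ge0,
\end{equation}
whenever $\|\rho_0-\rho^*\|_{L^2}\le R$ and $|w|\le\delta$. The \emph{margin} $\delta^*$
is the supremum of these amplitudes, or zero if there is none.
\end{definition}

The norm on the left of \eqref{eq:iss} is weaker than the $L^2$ norm used in \cite{GHW}.
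Our instability result concerns the total mass, so it excludes ISS in every $L^r$ norm,
$1\le r\le\infty$, with any nonlinear gain.

\begin{definition}[Order of stations]
Let $x_i$ and $x_j$ be independent and uniformly distributed on $S_i$ and $S_j$, and set
$s_{ij}=\mathbb P(x_i<x_j)-\frac12$. Thus $s_{ji}=-s_{ij}$ and $|s_{ij}|\le1/2$. Stations
$1,2,3$ are \emph{cyclic} if they can be labelled so that $s_{12},s_{23},s_{31}>0$. They
are \emph{transitive} if they can be labelled so that $s_{12},s_{23},s_{13}>0$. We always
use these labellings, and write $\Sigma=s_{12}+s_{23}+s_{31}$.
\end{definition}

\begin{theorem}[Arbitrary routes]\label{thm:all}\leavevmode
\begin{itemize}
\item[(i)] For constant $w\in(-1,\eps)$ every solution is bounded in $L^1$. For constant
$w>\eps$ no solution is. In particular $\delta^*\le\eps$.
\item[(ii)] If $\gamma>0$ and $\eps\le1$, then
$\delta^*\ge\big(\gamma\min_i|S_i|/8\big)^{1/2}\,\eps$.
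\end{itemize}
\end{theorem}

The next results concern lines with three bottlenecks, in the following sense.
\begin{itemize}
\item[(H)] The route, with $m\ge3$, the gain $k$, all $B_i$, and the capacities $c_i>1$
for $i\ge4$ are fixed. The parameters $\gamma,c_1,c_2,c_3$ vary subject to
\[
\min_{i\le3}\beta_i=\eps\le1,\qquad \max_{i\le3}\beta_i=(1+b)\eps,\qquad 0\le b\le1 .
\]
\end{itemize}
Under (H), constants depend only on the fixed data unless we say otherwise, and we put
\[
\omega=\sqrt\eps+\gamma .
\]

\begin{theorem}[Cyclic bottlenecks]\label{thm:cyc}
Assume \textup{(H)} with stations $1,2,3$ cyclic. There are $C_0,C_1,b_0>0$ with the
following property. Let $C_1\sqrt\omega\le b\le b_0$ and $R_0\ge2\eps^{-2}$. Let
$\rho_0=R_0/\nu_1$ on $S_1$ and $\rho_0=\rho^*$ elsewhere. Then there is a piecewise
constant disturbance with values in $\{0,-C_0b\eps\}$ for which
\begin{equation}\label{eq:growth}
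W_1(t)+W_2(t)+W_3(t)\ge\frac{b^2\eps}{24}\,t,\qquad t\ge0 .
\end{equation}
In particular $\delta^*\le C_0b\eps$. If $k>0$ and the last step belongs to a station
$e\ge4$, then \eqref{eq:growth} is also produced by $w=\kappa\lambda_e(W_e)d$ with a
piecewise constant measurement error satisfying $-Cb\eps\le d\le0$.
\end{theorem}

\begin{theorem}[Transitive bottlenecks]\label{thm:tra}
Assume \textup{(H)} with stations $1,2,3$ transitive and $\Sigma\ne0$. There are
$\alpha,\gamma_0>0$ such that $\delta^*\ge\alpha\eps$ whenever
$\eps\le\gamma\le\gamma_0$.
\end{theorem}

Taking $b=C_1\sqrt\omega$ in Theorem~\ref{thm:cyc}, we obtain a necessary and sufficient
condition.

\begin{corollary}\label{cor}
Assume \textup{(H)} and $s_{12}s_{23}s_{31}\Sigma\ne0$. The ratio $\delta^*/\eps$ is
bounded away from zero on $\{\eps\le\gamma\le\gamma_0\}$ for some $\gamma_0>0$ if and
only if the bottlenecks are transitive.
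\end{corollary}

\begin{remark}
With the same choice of $b$ on a cyclic route, Theorems~\ref{thm:all} and \ref{thm:cyc}
give
\[
C^{-1}\sqrt\gamma\,\eps\le\delta^*\le C\sqrt\gamma\,\eps
\qquad\text{for small $\gamma>0$ and }\eps\le\gamma^2 .
\]
For $\gamma=0$ and small $\eps$, a disturbance of size $C_0C_1\eps^{5/4}$ makes the mass
unbounded.
\end{remark}

We prepare the proofs with well-posedness and two balance laws.

\begin{lemma}\label{lem:wp}
System \eqref{eq:sys} has a unique solution. The same holds if
$w=\kappa\lambda_e(W_e)d$ with $d$ bounded and $\kappa\lambda_e(0)d\ge-1$.
\end{lemma}

\begin{proof}
Within a step, a solution is constant along characteristics, and $f$ is continuous across
the points $\xi_q$. Let $\zeta_i(t)=\int_0^t\lambda_i(W_i)$ and
$t\le\min_q(\xi_q-\xi_{q-1})/\max_i\lambda_i(0)$. The amount that has crossed $\xi_q$ is
\[
Q_q=\int_{\xi_q-\zeta_{\sigma(q)}}^{\xi_q}\rho_0\,dx\quad(q\ge1),\qquad
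Q_0=kQ_N+(1-k)\int_0^t(1+w).
\]
Moreover,
\[
W_i=W_i(0)+\sum_{\sigma(q)=i}\big(p(\xi_{q-1})Q_{q-1}-p(\xi_q)Q_q\big)-G_i,\qquad
G_i'=\gamma\lambda_i(W_i)W_i .
\]
Extend $\lambda_i$ by $\lambda_i(0)$ to negative arguments and $\rho_0$ by zero. We
obtain a globally Lipschitz ordinary differential equation for $(\zeta,G)$, with
$\int_0^tw$ as an additional unknown in the second case. This proves uniqueness.

Conversely, solve this equation and transport the data with speeds $\zeta_i'$ and
influxes $Q_{q-1}'\ge0$. The resulting density is bounded and nonnegative. Its weighted
masses solve the same linear equations as the $W_i$, so they equal the $W_i$. The length
of the time interval does not depend on the data, and the construction can be repeated.
\end{proof}

The first balance law concerns the \emph{workloads}
\[
Z_i=\int_0^1(\kappa+\psi_i)\rho\,dx,\qquad
\psi_i(x)=\frac1{\nu_i}\int_{S_i\cap(x,1)}p .
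\]
Since $(\kappa+1)U-\kappa Y=1+w$, equation \eqref{eq:weak} gives
\begin{equation}\label{eq:Z}
Z_i'=w-\beta_i+y_i,\qquad y_i:=c_i-F_i(W_i)=\frac{c_iB_i}{B_i+W_i}>0 .
\end{equation}

For the second, let $\eta(z)=z\log z-z+1$, and recall that
\begin{equation}\label{eq:eta}
(\sqrt z-1)^2\le\eta(z)\le(z-1)^2,\qquad z\ge0 .
\end{equation}
Our Lyapunov function is
\[
\cL=\sum_{i=1}^m\big(\cH_i+\Phi_i(W_i)\big),\qquad
\cH_i=\int_{S_i}p\rho\log\frac{\nu_i\rho}{W_i}\,dx,\qquad
\Phi_i(W)=\int_{W_i^*}^W\log F_i(z)\,dz,
\]
with $\cH_i=0$ if $W_i=0$. Since $F_i(z)=z\lambda_i(z)/(W_i^*\lambda_i(W_i^*))$, it can
also be written as
\begin{equation}\label{eq:L2}
\cL=\int_0^1p\rho^*\eta(\rho/\rho^*)\,dx
+\sum_i\int_{W_i^*}^{W_i}\log\frac{\lambda_i(z)}{\lambda_i(W_i^*)}\,dz .
\end{equation}
We also need
\begin{equation}\label{eq:D}
\cD:=\int_0^1p\,\eta(f)\,dx=\sum_i\big(\lambda_i(W_i)\cH_i+\nu_i\,\eta(F_i(W_i))\big),
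\end{equation}
where the equality follows from $f=F_i(W_i)\,\nu_i\rho/W_i$ on $S_i$.

\begin{lemma}\label{lem:L}
Every bounded nonnegative density satisfies
\begin{equation}\label{eq:bounds}
\Big\|\rho-\frac{W_i}{\nu_i}\Big\|_{L^1(S_i)}^2\le8W_i\cH_i,\qquad
\frac{\min(\beta_i,1)}3W_i-B_i\le\Phi_i(W_i)\le\beta_iW_i+\frac{B_i}{\beta_i}.
\end{equation}
With constants depending on the line, $\cL\le C\|\rho-\rho^*\|_{L^2}^2$, and
$\|\rho-\rho^*\|_{L^1}^2\le C\cL$ on each sublevel set of $\cL$. Along solutions, $\cL$
is locally Lipschitz and, almost everywhere,
\begin{equation}\label{eq:dL}
\cL'=\eta(U)-e^{-\gamma}\eta(Y)-\gamma\cD\le w^2-\frac{1-k}2\eta(Y)-\gamma\cD .
\end{equation}
\end{lemma}

\begin{proof}
Pinsker's inequality states that $\|g-h\|_{L^1}^2\le2\int g\log(g/h)$ for probability
densities $g,h$. Apply it to $p\rho/W_i$ and $p/\nu_i$ and use $p\ge1/2$ to get the first
bound.

The function $\Phi_i$ satisfies $\Phi_i''>0$ and has its minimum $0$ at $W_i^*$. For
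$z\ge3B_i/\beta_i$ we have $F_i(z)\ge1+\min(\beta_i,1)/2$, hence
$\Phi_i'(z)\ge\min(\beta_i,1)/3$. Also $\Phi_i'\le\beta_i$ and
$\Phi_i(0)=B_i\log(1+1/\beta_i)$. This proves \eqref{eq:bounds}. On a sublevel set of
$\cL$ the $W_i$ are therefore bounded, so $(W_i-W_i^*)^2\le C\Phi_i(W_i)$, and the $L^1$
estimate follows. The $L^2$ estimate follows from \eqref{eq:eta} and \eqref{eq:L2},
because the sum in \eqref{eq:L2} is nonpositive.

On a step $(\xi,\xi')$ of station $i$, write $\lambda=\lambda_i(W_i(t))$. Since $\rho$ is
constant along characteristics, every continuous function $h$ satisfies
\[
\frac d{dt}\int_\xi^{\xi'}p\,h(\rho)\,dx
=-\big[p\lambda h(\rho)\big]_\xi^{\xi'}-\gamma\int_\xi^{\xi'}p\lambda h(\rho)\,dx .
\]
To differentiate \eqref{eq:L2}, take this identity for $h=\rho^*\eta(\rho/\rho^*)$ and
add $\log(\lambda/\lambda_i(W_i^*))$ times the identity for $h=\rho$. On the right,
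$\lambda h(\rho)$ becomes $\eta(f)+\lambda\rho^*-1$. The term $\lambda\rho^*-1$ is
constant on the step and contributes zero, as $p'=-\gamma p$. Summation over the steps
gives the identity in \eqref{eq:dL}. By convexity and \eqref{eq:eta},
$\eta(U)\le k\eta(Y)+w^2$, which gives the inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
(i) For $w=0$ the function $\cL$ is nonincreasing, and \eqref{eq:bounds} bounds the mass.
A constant $w\in(-1,\eps)$ reduces to this case by the change of time $t\mapsto(1+w)t$,
which replaces $c_i$ by $c_i/(1+w)>1$. For constant $w>\eps$, some $Z_i$ tends to
infinity by \eqref{eq:Z}.

(ii) The functions $\Phi_i$ and $\eta\circ F_i$ are continuous on $[0,\infty)$ and vanish
only at $W_i^*$, exactly to second order. Hence \eqref{eq:D} shows that
\begin{equation}\label{eq:LD}
\cL\le K\cD\quad\text{on any set where the $W_i$ are bounded,}
\end{equation}
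with $K$ depending on the bound.

Let $D_*=\min_i\nu_i\eta(c_i)$ and $\delta^2<\gamma D<\gamma D_*$. Since $F_i(W)\to c_i$
as $W\to\infty$, the condition $\cD\le D$ bounds all $W_i$. Thus $\cD\ge\min(D,\cL/K)$
for every density. Let $|w|\le\delta$ and fix $\bar L\ge\max(\cL(0),KD)$. By
\eqref{eq:dL}, $\cL$ decreases whenever it exceeds $KD$. So $\cL\le\bar L$ for all times,
and
\[
\cL'\le-\frac{\gamma D}{\bar L}\,\cL+w^2 .
\]
Gronwall's inequality and Lemma~\ref{lem:L} give \eqref{eq:iss}. Finally
$D_*\ge\min_i|S_i|\,\eps^2/8$, because $\nu_i\ge|S_i|/2$ and $\eta(1+\eps)\ge\eps^2/4$.
\end{proof}

Near capacity, a backlog of size $R$ spread uniformly over a bottleneck contributes only
about $\eps R$ to $\cL$. A bound of this order on $\cL$ forces the density to stay almost
uniform on each station. This reduces the problem to three dimensions.

\begin{lemma}\label{lem:red}
Assume \textup{(H)}. Let $R\ge\eps^{-2}$ and $\cL\le K\eps R$. Then, with constants
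depending also on $K$, we have $W_j=O(R)$ for all $j$, and for $i\le3$
\begin{equation}\label{eq:red}
\int_0^1\rho\,dx=\sum_{j=1}^3W_j+O(\omega R),\qquad
Z_i=\sum_{j=1}^3(\mu-s_{ij})W_j+O(\omega R).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, $W_j=O(R)$ for $j\le3$ and $W_j=O(\eps R)$ for $j\ge4$. Again by
\eqref{eq:bounds}, replacing $\rho$ by $W_j/\nu_j$ on each $S_j$ causes an error
$O(\sqrt\eps R)$ in $L^1$. Since $p=1+O(\gamma)$, we have $|S_j|/\nu_j=1+O(\gamma)$ and
$\nu_j^{-1}\int_{S_j}\psi_i=\frac12-s_{ij}+O(\gamma)$. Both formulas follow.
\end{proof}

The next lemma describes one transfer of the backlog.

\begin{lemma}\label{lem:phase}
Assume \textup{(H)} with stations $1,2,3$ cyclic, and let
$\theta=\min(s_{12},s_{23},s_{31})/(4\mu)\le1/4$. For every $K$ there are $K_1\ge2$ and
$\omega_0>0$ such that the following holds for $\omega\le\omega_0$. Let $(i,j,l)$ be a
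cyclic permutation of $(1,2,3)$, and suppose that at time $t_0$
\begin{equation}\label{eq:start}
W_i=R\ge\eps^{-2},\qquad W_j\le K_1\omega R,\qquad W_l\le2\omega R .
\end{equation}
On $[t_0,t_0+R/\eps]$, suppose that $\cL\le K\eps R$ and that $w$ is a constant with
\[
a_h:=(\beta_h-w)/\eps\in[1,1+\theta],\qquad h=1,2,3 .
\]
Then there is a first time $t_1\in(t_0,t_0+R/\eps)$ with $W_i\le\omega R$. On $[t_0,t_1]$
we have $W_i+W_j\ge R/2$ and $W_l\le K_1\omega R/2$. Moreover,
\begin{equation}\label{eq:gain}
\frac{W_j(t_1)}R=g_{ij}+O(\omega),\qquad
g_{ij}:=1+\frac{s_{ij}(a_i-a_j)}{s_{ij}a_j+\mu(a_i-a_j)},
\end{equation}
where the implied constant depends on $K$.
\end{lemma}

\begin{proof}
Divide all $W_h$ and $Z_h$ by $R$, and let a dot denote the derivative in
$\tau=\eps(t-t_0)/R$. By \eqref{eq:Z} and $\eps\omega^2R\ge1$,
\begin{equation}\label{eq:scaled}
\dot Z_h=-a_h+\hat y_h,\qquad \hat y_h:=y_h/\eps\ge0,\qquad
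\hat y_h\le C\omega\ \text{ whenever }W_h\ge\omega .
\end{equation}
Let $\tau_1$ be the minimum of $1$ and the first time at which $W_i\le\omega$. We work on
$[0,\tau_1]$, where $\hat y_i\le C\omega$. Write $s=s_{ij}$ and
\[
X_j=\mu Z_j-(\mu+s)Z_i,\qquad X_l=\mu Z_l-(\mu-s_{li})Z_i .
\]
In these combinations $W_i$ cancels, and \eqref{eq:red} gives
\[
X_j=s^2W_j-(\mu\Sigma+ss_{li})W_l+O(\omega),\qquad
X_l=(\mu\Sigma-ss_{li})W_j+s_{li}^2W_l+O(\omega).
\]
The choice of $\theta$ ensures $(\mu+s)a_i>\mu a_j$ and $(\mu-s_{li})a_i<\mu a_l$. Hence
\begin{equation}\label{eq:X}
\dot X_j\ge\mu\hat y_j-C\omega,\qquad \dot X_l\le\mu\hat y_l .
\end{equation}

\emph{Station $l$ stays almost empty.} The number $P=\mu\Sigma-ss_{li}$ is positive,
because $\mu\ge1/2\ge s_{li}$ and $\Sigma>s$. The function $V=s^2X_l-PX_j$ satisfies
\[
V=\mu^2\Sigma^2W_l+O(\omega),\qquad \dot V\le C(\hat y_l+\omega).
\]
Thus $\dot V\le C\omega$ while $W_l>2\omega$. Integrating from the last time at which
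$W_l\le2\omega$, we get $W_l\le C'\omega$ on $[0,\tau_1]$ for some $C'\ge1$. The bound on
$W_j$ in \eqref{eq:start} has not been used, so we may define $K_1=2C'$.

\emph{Station $j$ leaves almost no capacity unused.} Let $\tau'$ be the last time in
$[0,\tau_1]$ with $W_j\le K_1\omega$. Then $X_j(0)$ and $X_j(\tau')$ are $O(\omega)$, so
\eqref{eq:X} gives $\int_0^{\tau'}\hat y_j=O(\omega)$. After $\tau'$ we have
$\hat y_j\le C\omega$. Therefore $\int_0^{\tau_1}\hat y_j=O(\omega)$.

\emph{The transfer.} Integrating \eqref{eq:scaled} for $h=i,j$ and using \eqref{eq:red},
we find
\[
\mu W_i+(\mu-s)W_j=\mu-a_i\tau+O(\omega),\qquad
(\mu+s)W_i+\mu W_j=\mu+s-a_j\tau+O(\omega).
\]
The determinant of this system is $s^2$. With $u=sa_j+\mu(a_i-a_j)\ge3s/4$, its solution
is
\[
W_i=1-\frac{u}{s^2}\tau+O(\omega),\qquad
W_i+W_j=1+\frac{a_i-a_j}{s}\tau+O(\omega).
\]
For small $\omega$ it follows that $\tau_1<1$ and
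$\tau_1=s^2/u+O(\omega)\le4s/3+O(\omega)$. The second formula then gives \eqref{eq:gain},
and also $W_i+W_j\ge1-4\theta/3-O(\omega)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cyc}]
\emph{The disturbance.} Write $\beta_h=(1+b_h)\eps$ for $h\le3$, and put $\alpha=C_0b$.
We perform the transfers $1\to2\to3\to1\to\cdots$, ending each one at the time $t_1$ of
Lemma~\ref{lem:phase}. During the transfer $i\to j$ we set $w=-\alpha\eps$ if $b_j>b_i$,
and $w=0$ otherwise. If $(1+C_0)b\le\theta$, then all $a_h$ lie in $[1,1+\theta]$, and
\[
\log g_{ij}=\frac{b_i-b_j}{1+\alpha\mathbf 1_{\{b_j>b_i\}}}+O(b^2),
\]
with a constant that depends only on the route and $k$. Along the cycle
$b_1,b_2,b_3,b_1$, the total descent and the total ascent both equal $b$. Hence
\[
\log(g_{12}g_{23}g_{31})\ge b-\frac b{1+\alpha}-C_2b^2\ge\Big(\frac{C_0}2-C_2\Big)b^2,
\]
where $C_2$ does not depend on $C_0$. We now fix, in this order,
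\[
C_0=2C_2+6,\qquad b_0=\frac\theta{1+C_0},\qquad K_0=3C_0^2,\qquad K=4K_0 .
\]
Take $K_1$ and $\omega_0$ from Lemma~\ref{lem:phase}. Since $\omega\le b^2/C_1^2$, we can
choose $C_1$ so large that $\omega\le\omega_0$ and that the error in \eqref{eq:gain}
changes each $\log g_{ij}$ by at most $b^2/3$. As $b\le1/28$, a transfer then multiplies
the backlog by a factor in $[0.9,1.1]$. A full cycle multiplies it by at least $1+2b^2$.

\emph{Induction over the cycles.} Suppose that a cycle starts from a state satisfying
\eqref{eq:start} for $(i,j,l)=(1,2,3)$, with
\begin{equation}\label{eq:ind}
R\ge2\eps^{-2},\qquad \cL\le K_0\eps R .
\end{equation}
This holds at $t=0$ if $C_1$ is large. Indeed, $\eps$ is then small, so
$W_h^*\le B_h/\eps\le\omega R_0\le R_0$ for $h\le3$, and
$\cL(0)=\Phi_1(R_0)\le\beta_1R_0\le2\eps R_0$.

We apply Lemma~\ref{lem:phase} three times in succession. Each application starts with a
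backlog $R'\in[R/2,2R]$, so the three time windows have total length at most $6R/\eps$.
By \eqref{eq:dL}, on these windows
\begin{equation}\label{eq:budget}
\cL\le K_0\eps R+6\alpha^2\eps R=K_0\eps(1+2b^2)R\le K\eps R' .
\end{equation}
This is the hypothesis on $\cL$. The conclusions $W_i\le\omega R'$ and
$W_l\le K_1\omega R'/2$ of one transfer give \eqref{eq:start} for the next. At the end of
the cycle the backlog is at least $(1+2b^2)R$, so \eqref{eq:budget} restores
\eqref{eq:ind}.

\emph{Growth.} Let cycle $n$ start at time $T_n$ with backlog $R_n$. Then
$R_{n+1}\ge(1+2b^2)R_n$. The solution is bounded on bounded time intervals, so
$T_n\to\infty$. Moreover,
\[
T_{n+1}\le\frac6\eps\sum_{r\le n}R_r\le\frac{6R_n}{b^2\eps},\qquad
W_1+W_2+W_3\ge\frac{R_n}4\quad\text{on }[T_n,T_{n+1}].
\]
This proves \eqref{eq:growth}.

\emph{Measurement errors.} Let $k>0$ and $e\ge4$, and note that
$\lambda_e(W_e)=\nu_ey_e/B_e$. In place of $w=-\alpha\eps$ we use
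\[
d=-\frac{\alpha\eps B_e}{\kappa\nu_e\beta_e},\qquad\text{that is,}\qquad
w=-\frac{\alpha\eps y_e}{\beta_e}.
\]
Then $|w|\le\alpha\eps c_e/\beta_e$, which is at most one for large $C_1$. Estimate
\eqref{eq:budget} holds with $K_0=3(C_0c_e/\beta_e)^2$. On the window of
Lemma~\ref{lem:phase} we have $Z_e=O(R)$, so \eqref{eq:Z} gives
$\int_{t_0}^t(y_e-\beta_e)=O(R)$. Hence $\int_{t_0}^t(w+\alpha\eps)=O(\eps R)$. After
subtracting this integral from each $Z_h$, both \eqref{eq:red} and \eqref{eq:scaled} hold
as they do for $w=-\alpha\eps$. The rest of the proof is unchanged.
\end{proof}

On a transitive route the backlog cannot circulate while the total mass stays constant.
The outflux must then deviate from its target, and this dissipates $\cL$.

\begin{proof}[Proof of Theorem~\ref{thm:tra}]
Let $|w|\le\alpha\eps$. A constant $T\ge1$ is determined below from the fixed data. We
then take $\alpha$ and $\gamma_0$ so small that $\vartheta=\omega+\alpha T$ is small.
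Last, we take $R_*\ge\eps^{-2}$ large, depending also on $\eps$ and $\vartheta$.

Suppose that $\cL(t_0)=\eps R$ with $R\ge R_*$, and let $I=[t_0,t_0+TR/\eps]$. Since
$\int_Iw^2\le\alpha^2T\eps R\le\eps R/2$, we have $\cL\le2\eps R$ on $I$. Thus
Lemma~\ref{lem:red} applies on $I$ with $K=2$. We claim that
\begin{equation}\label{eq:claim}
\cL(t_0+TR/\eps)\le\eps R .
\end{equation}
Suppose not. Then \eqref{eq:dL} gives $\cL\ge\eps R/2$ on $I$ and
\begin{equation}\label{eq:small}
\int_I\Big(\frac{1-k}2\eta(Y)+\gamma\cD\Big)dt\le\alpha^2T\eps R .
\end{equation}

\emph{The mass is large and almost constant.} By \eqref{eq:small} and $\eps\le\gamma$,
there is a time in $I$ with $\cD\le\alpha^2\eps$. Let $M$ be the value of $W_1+W_2+W_3$
at that time. Since $\lambda_i(W_i)\ge1/(CR)$, formula \eqref{eq:D} shows that at that
time $\sum_i\cH_i\le\eps R/8$, and that $W_i\le C$ for $i\ge4$. By \eqref{eq:bounds},
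\[
\eps R/2\le\cL\le\eps R/8+2\eps M+C/\eps .
\]
Hence $R/8\le M\le C_3R$, with $C_3$ from Lemma~\ref{lem:red}.

Next, $\frac d{dt}\int\rho\,dx=(1-k)(1+w-Y)$, and
$|Y-1|\le2\sqrt{\eta(Y)}+\eta(Y)$ by \eqref{eq:eta}. By \eqref{eq:small} and the
Cauchy--Schwarz inequality, $\int\rho\,dx$ varies by $O(\alpha TR)$ on $I$.

Put $u_h=W_h/M$ and $z_h=Z_h/M-\mu$. We write $\simeq$, $\lesssim$, $\gtrsim$ for
relations that hold up to an additive error $O(\vartheta)$. By \eqref{eq:red}, on $I$ we
have $u_1+u_2+u_3\simeq1$ and
\begin{equation}\label{eq:z}
z_1\simeq-s_{12}u_2-s_{13}u_3,\qquad z_2\simeq s_{12}u_1-s_{23}u_3,\qquad
z_3\simeq s_{13}u_1+s_{23}u_2 .
\end{equation}
In particular $|z_h|\le1$.

\emph{Each bottleneck empties repeatedly.} Call station $h$ \emph{empty} when
$u_h\le\vartheta$. At all other times $y_h\le\eps/4$, by the choice of $R_*$, and so
$Z_h'\le-\eps/2$. Consequently each bottleneck is empty at some time in every subinterval
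of $I$ of length $\ell=5M/\eps$. We take $T=\max(1,25C_3)$, so that $|I|\ge5\ell$.

Between two successive times at which station $h$ is empty, $z_h$ decreases. Therefore an
upper or lower bound on $z_h$ that holds at the empty times of an interval holds
throughout that interval shortened by $\ell$ at both ends. Let $I_1$ and $I_2$ be obtained
from $I$ by one and by two such shortenings. Then $|I_2|\ge\ell$.

\emph{The case $\Sigma>0$.} Let $s=\min(s_{12},s_{13})$. When station $1$ is empty,
$z_1\lesssim-s$, so this bound holds on $I_1$. When station $2$ is empty in $I_1$, it
follows that $u_3\gtrsim s/s_{13}$, and thus
\[
z_2\lesssim s_{12}-(s_{12}+s_{23})\frac s{s_{13}}=:-s' .
\]
Here $s'$ equals $s_{23}$ or $s_{12}\Sigma/s_{13}$, so $s'>0$. Hence $z_2\lesssim-s'$ on
$I_2$, which gives $u_3\gtrsim s'/s_{23}$. So station $3$ is never empty in $I_2$, a
contradiction.

\emph{The case $\Sigma<0$.} Now $s_{13}>\max(s_{12},s_{23})$. The empty times of stations
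$1$ and $3$ show that $z_1\lesssim-s_{12}$ and $z_3\gtrsim s_{23}$ on $I_1$. When station
$1$ is empty in $I_1$, the second bound forces $u_2\simeq1$, so $z_1\simeq-s_{12}$. When
station $3$ is empty in $I_1$, the first bound forces $u_2\simeq1$, so
$z_3\simeq s_{23}$. Hence $z_3-z_1\simeq s_{12}+s_{23}$ on $I_2$. But \eqref{eq:z} gives
$z_3-z_1\simeq s_{13}+\Sigma u_2$, so $u_2\simeq1$ on $I_2$. Station $2$ is never empty
there, again a contradiction. This proves \eqref{eq:claim}.

\emph{The ISS estimate.} Let $L_1=\max(\cL(0),\eps R_*)$. If $\cL(t)>L_1$, apply
\eqref{eq:claim} at the last time $t_0<t$ with $\cL(t_0)=L_1$. It shows that $t\in I$.
Hence $\cL\le2L_1$ for all times, and $\|\rho(t)-\rho^*\|_{L^1}$ is bounded in terms of
$\|\rho_0-\rho^*\|_{L^2}$. By Theorem~\ref{thm:all}(ii), the line is ISS with some
amplitude $\delta_1>0$. This gives \eqref{eq:iss} when $\|w\|_{L^\infty(0,t)}\le\delta_1$.
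Otherwise \eqref{eq:iss} follows from the uniform bound, after enlarging $C$.
\end{proof}

\section{Numerical study of stability of a re-entrant line}\label{sec:disc}

Let $\gamma=0$, and let all $\xi_q$ be multiples of $\Delta x=1/J$. We identify
$(\rho_j^n)_{1\le j\le J}$ with a piecewise constant function at time $n\Delta t$. This
defines $W_i^n$, $\cL^n$ and $\cD^n$. If cell $j$ belongs to station $i$, let
$v_j^n=\lambda_i(W_i^n)$ and $f_j^n=v_j^n\rho_j^n$. The upwind scheme is
\begin{equation}\label{eq:scheme}
\rho_j^{n+1}=\rho_j^n-\frac{\Delta t}{\Delta x}\big(f_j^n-f_{j-1}^n\big),\qquad
f_0^n=kf_J^n+(1-k)(1+w^n).
\end{equation}
For $m=1$ it is the scheme of \cite{CLW,GHW}. We impose the CFL condition
\begin{equation}\label{eq:cfl}
\frac{\Delta t}{\Delta x}\max_i\lambda_i(0)\le\frac12,
\end{equation}
under which the scheme preserves nonnegativity.

\begin{definition}[Discrete ISS margin]
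The margin $\delta^*_{\Delta x}$ is defined as in Definition~\ref{def:iss}, for solutions
of \eqref{eq:scheme} at the times $t=n\Delta t$.
\end{definition}

\begin{theorem}[Discrete ISS and instability]\label{thm:disc}
Assume \eqref{eq:cfl}.
\begin{itemize}
\item[(i)] For every route and $\eps\le1$, we have
$\delta^*_{\Delta x}\ge\frac15\sqrt{(1-k)\Delta x}\;\eps$.
\item[(ii)] Theorem~\ref{thm:cyc} holds for \eqref{eq:scheme} with
$\omega=\sqrt\eps+\Delta x$ and constants independent of the mesh. In particular, under
\textup{(H)} with cyclic bottlenecks, small $\Delta x$, $\eps\le\Delta x^2$ and
$b=C_1\sqrt\omega$, we have $\delta^*_{\Delta x}\le C\sqrt{\Delta x}\,\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We drop the index $n$ from $v_j^n$ and $f_j^n$. The sum in \eqref{eq:L2} is concave
in the $W_i$. Bounding it by its tangent at $(W_i^n)$ gives
\[
\cL^{n+1}-\cL^n\le\sum_{j=1}^J\frac{\Delta x}{v_j}
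\big(\eta(v_j\rho_j^{n+1})-\eta(f_j)\big).
\]
We have $v_j\rho_j^{n+1}=(1-r_j)f_j+r_jf_{j-1}$ with $r_j=v_j\Delta t/\Delta x\le1/2$.
Between two numbers $z,z'\ge0$ we have $\eta''\ge1/\max(z,z')$, and so
\[
\eta\big((1-r)z+rz'\big)\le(1-r)\eta(z)+r\eta(z')
-\frac{r(1-r)}2\big(\sqrt z-\sqrt{z'}\big)^2 .
\]
Summing over $j$ and using $\eta(f_0)\le k\eta(f_J)+(w^n)^2$, we obtain
\begin{align}
\frac{\cL^{n+1}-\cL^n}{\Delta t}
&\le(w^n)^2-(1-k)\eta(f_J)-\frac14\sum_{j=2}^J\big(\sqrt{f_j}-\sqrt{f_{j-1}}\big)^2
\notag\\
&\le(w^n)^2-\gamma'E^n,\label{eq:ddL}
\end{align}
where $\gamma'=(1-k)\Delta x/4$ and $E^n=\max_{1\le j\le J}(\sqrt{f_j}-1)^2$. The last
step uses \eqref{eq:eta} and the Cauchy--Schwarz inequality.

Let $\delta^2<\gamma'D$ with $D<(\sqrt{1+\eps}-1)^2$. The number $F_i(W_i^n)$ is a mean
of the $f_j$. So $E^n\le D$ implies $F_i(W_i^n)\le(1+\sqrt D)^2<c_i$, which bounds the
$W_i^n$. It also implies $\cD^n\le\max_j(f_j-1)^2\le9E^n$. By \eqref{eq:LD}, there is a
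$K$ with $E^n\ge\min(D,\cL^n/K)$ in all cases. For $|w^n|\le\delta$ and
$\bar L\ge\max(\cL^0,KD+\Delta t)$, induction in \eqref{eq:ddL} gives $\cL^n\le\bar L$
and
\[
\cL^{n+1}\le\Big(1-\frac{\gamma'D}{\bar L}\Delta t\Big)\cL^n+\Delta t\,(w^n)^2 .
\]
The factor in parentheses lies in $(0,1)$. Iterating and using Lemma~\ref{lem:L}, we get
\eqref{eq:iss}. Since $\sqrt{1+\eps}-1\ge(\sqrt2-1)\eps>2\eps/5$, part (i) follows.

(ii) The proofs of Lemma~\ref{lem:phase} and Theorem~\ref{thm:cyc} use three facts: the
inequality $\cL'\le w^2$, the identity \eqref{eq:Z}, and Lemma~\ref{lem:red}. The first
is replaced by \eqref{eq:ddL}. For the second, put
\[
Z_i^n=\Delta x\sum_{j=1}^J\big(\kappa+\psi_i((j-1)\Delta x)\big)\rho_j^n .
\]
Summation by parts gives exactly $Z_i^{n+1}-Z_i^n=\Delta t\,(w^n-\beta_i+y_i^n)$. For the
third, $Z_i^n$ differs from $\int(\kappa+\psi_i)\rho^n$ by $O(\Delta x)\int\rho^n$. So
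Lemma~\ref{lem:red} holds with $\omega=\sqrt\eps+\Delta x$.

We repeat the two proofs with sums in place of time integrals, taking all first and last
times on the grid. We have $f_j=O(1/\Delta x)$, because $\Delta x\,\rho_j^n\le W_i^n$ on
station $i$, and $\Delta t=O(\Delta x)$ by \eqref{eq:cfl}. Hence one time step changes
each $W_h$ and $Z_h$ by $O(1)$. Since $\omega R\ge1$, the step adjacent to a first or last
time is absorbed by the errors $O(\omega R)$ already present.
\end{proof}

\section{Examples}\label{sec:ex}

Both examples are exact computations.

\subsection{Example 1}
Let the product visit the stations in the order $1,2,3,1,2,4$, with step lengths
$\frac1{20}(2,3,5,3,2,5)$. Each $S_i$ has length $1/4$, and
\[
s_{12}=\frac7{50},\qquad s_{23}=s_{31}=\frac1{10}.
\]
Stations $1,2,3$ are cyclic. When they are the bottlenecks, Theorem~\ref{thm:cyc}
applies, including its statement on measurement errors if $k>0$.

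Now exchange the lengths of the two visits to station $1$. The sequence of stations and
the total work at each station are unchanged, but
\[
s_{12}=\Sigma=\frac{13}{50},\qquad s_{23}=s_{13}=\frac1{10}.
\]
The bottlenecks are now transitive, and Theorem~\ref{thm:tra} applies.

\subsection{Example 2}
For $\gamma=0$ the margin can vanish even away from capacity. Take the route $1,2,1,2$
with four steps of length $1/4$, and two identical stations with $c_1=c_2=4/\pi$. We show
that no choice of influx yields
\begin{equation}\label{eq:exp}
\|\rho(t)-\rho^*\|_{L^1}\le Ce^{-at}\|\rho_0-\rho^*\|_{L^2}
\end{equation}
with fixed $C,a>0$ for all $\rho_0$ near $\rho^*$. In particular $\delta^*=0$ for every
$k\in[0,1)$.

Write $\tilde\rho=\rho-\rho^*$ and $\lambda^*=\lambda_i(W_i^*)$. Since
$\rho^*\lambda_i'(W_i^*)=-2\lambda^*/c_i=-\pi\lambda^*/2$, we have
\[
f-1=\lambda^*\Big(\tilde\rho-\frac\pi2\int_{S_i}\tilde\rho\,dx\Big)\quad\text{on }S_i,
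\]
up to a remainder of $L^1$ norm $O(\|\tilde\rho\|_{L^1}^2)$. Define a complex Lipschitz
function by $\varphi(0)=0$ and
\[
\varphi'=-2\pi\mathrm i(\varphi+1)\ \text{ on }S_1,\qquad
\varphi'=-2\pi\mathrm i(\varphi-1)\ \text{ on }S_2 .
\]
Its values at $x=\frac14,\frac12,\frac34,1$ are $-1-\mathrm i$, $2\mathrm i$,
$1-\mathrm i$ and $0$. Thus $\int_{S_1}\varphi'=-4\mathrm i$ and
$\int_{S_2}\varphi'=4\mathrm i$, so that
$\varphi'-\frac\pi2\int_{S_i}\varphi'=-2\pi\mathrm i\,\varphi$ on each $S_i$.

Because $\varphi$ vanishes at both ends, the influx drops out of \eqref{eq:weak}. The
function $\chi=\int_0^1\varphi\tilde\rho\,dx$ therefore satisfies
\[
\chi'=-2\pi\mathrm i\lambda^*\chi+O\big(\|\tilde\rho\|_{L^1}^2\big).
\]
If \eqref{eq:exp} held, integration over $(0,\infty)$ would give
$|\chi(0)|\le C\|\rho_0-\rho^*\|_{L^2}^2$. This fails for
$\rho_0=\rho^*+h\operatorname{Re}\varphi$ as $h\to0$.

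\section{Conclusion}

For re-entrant lines with several stations, spare capacity decides stability under
constant release rates, but it does not determine robustness to measurement error. With
three cyclic bottlenecks that are heavily loaded and suitably close to balance, an
arbitrarily small fraction of the spare capacity suffices to make a large backlog grow
without bound. Transitivity is the exact condition that prevents this, in the regime of
Corollary~\ref{cor}. Yield loss and numerical viscosity give ISS on every route, but in
the worst case only for fractions of order $\sqrt\gamma$ and $\sqrt{\Delta x}$. The
transitive case without yield loss, a criterion for four or more bottlenecks, and the
possibility of unbounded growth at low load are not settled here.

\end{document}
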